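\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,mathtools,amsthm,bbm}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\cs}{{\boldsymbol c}}
\newcommand{\ts}{{\boldsymbol t}}
\newcommand{\us}{{\boldsymbol u}}
\newcommand{\xs}{{\boldsymbol x}}
\newcommand{\ys}{{\boldsymbol y}}
\newcommand{\zs}{{\boldsymbol z}}
\newcommand{\yt}{\tilde{\boldsymbol y}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\nw}{\mathsf{nw}}
\newcommand{\mn}{\mathsf{mn}}

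\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Estimating the False Positive Rate of the Bayes Classifier from Noisy Soft Labels: Minimax Rates Without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact soft labels reveal the false positive rate (FPR) and the error rate of the Bayes classifier at the parametric rate. Noisy soft labels can be denoised by averaging over nearby features, but the exponent of the resulting rate vanishes as the dimension grows. We show that this loss can be avoided when the noise has an edge, as uniform, truncated Gaussian, triangular and Beta noises do. Each sample carries a single label, and the noise law is unknown, nonparametric, and may vary smoothly with the soft label. Suppose, for example, that the posterior is $\beta$-H\"older on $[0,1]^d$, that the soft labels have a density bounded above and below near $1/2$, and that the noise density jumps at its edge. Then the minimax error from $n$ samples is of order $n^{-(d+2\beta)/(3d+3\beta)}$ for the FPR, which is faster than $n^{-1/3}$ however large $d$ is, and of order $n^{-1/2}$ for the Bayes error rate. More generally, we determine the minimax exponents as functions of the order of the edge and of the margin exponent, and we find the exact order beyond which denoising alone has the optimal exponent. The main tool is an estimator that learns the noise near the decision boundary at a nearly parametric rate from features that predict the soft labels only at an arbitrarily slow polynomial rate.
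\end{abstract}

\section{Introduction}

A screening test or a fraud detector is judged by how often it raises a false alarm and how often it misses a case. Some of these errors are due to the overlap of the classes, and even the Bayes classifier makes them. Its false positive rate (FPR), false negative rate (FNR) and Bayes error rate (BER) are therefore the natural reference values for a trained model.

Ishida et al.~\cite{ishida2023} observed that soft labels, i.e., posterior class probabilities, turn the BER into a plain expectation, and~\cite{jeong2023} developed this idea for several classes. Jeong, Cardone and Dytso~\cite{jeong2024} treated the FPR and the FNR. For exact soft labels they obtained the rate $n^{-1/2}$. For soft labels corrupted by bounded zero-mean noise of unknown law, they denoised the labels with the Nadaraya-Watson (NW) estimator and proved consistency under a H\"older condition, without a rate. Denoising gives up the main attraction of soft labels, which is their indifference to the dimension. With a $\beta$-H\"older posterior in dimension $d$ and soft labels of bounded density, the standard plug-in analysis~\cite{audibert2007} gives an FPR error of order $n^{-\beta/(2\beta+d)}$.

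Known ways around this ask for more data per sample or for more prior knowledge. One may request the Bayes decision together with each noisy label~\cite{ishida2023}, hard labels for calibration~\cite{ushio2025}, or repeated labels~\cite{ushio2025,lin2026}. One may assume a smoothness that grows with the dimension~\cite{noshad2019,chen2025}. If the noise is additive and its law is known, one may discard the features and deconvolve~\cite{fan1991,vanes1998,dattner2011}.

In this paper, we keep one noisy label per sample, a rough posterior and an unknown noise law, as in~\cite{jeong2024}. We assume that the noise density behaves like $u^{a-1}$ times a smooth function at distance $u$ from its lower endpoint. The order $a$, the endpoint and the smooth factor are unknown, and the last two may depend on the soft label. Let $\alpha$ be the margin exponent, with $1\le\alpha<d/\beta$, and put
\begin{equation}\label{eq:rates}
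\eps_n=n^{-\frac{1}{d/\beta+\min\{a,2\}}},\quad
\delta_n=\Big(\frac{\eps_n^{\alpha+a-1}}{n}\Big)^{\frac{1}{2\alpha+2a-1}} .
\end{equation}
Here $\eps_n$ is the accuracy of the best denoiser of a single label (see~\cite{jirak2014} for $a<2$). We prove that, for $a<d/\beta+2-\alpha$, the minimax errors are of order
\[
\delta_n^{\alpha}+n^{-1/2}\ \text{(FPR)},\qquad
\delta_n^{\alpha+1}+n^{-1/2}\ \text{(BER)} .
\]
These statements hold up to constants, or up to logarithms if $a=2$. The resolution $\delta_n$ is polynomially finer than $\eps_n$. It is also polynomially finer than $n^{-1/(2\alpha+2a-1)}$, the resolution of kernel deconvolution with known noise. For instance, if $a=\alpha=\beta=1$ and $d=20$, the FPR exponent rises from $1/22$ for NW denoising to $22/63$, and the BER exponent from $1/11$ to $1/2$. For $a\ge d/\beta+2-\alpha$, we show that NW denoising already has the optimal exponent.

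The closest results that we know are those of Rei{\ss} and Selk~\cite{reissselk2017} and Rei{\ss} and Wahl~\cite{reisswahl2019} on functionals of a support boundary. The latter paper estimates weakly differentiable integral functionals of the boundary of a Poisson process of known intensity, and it corrects a plug-in value with the observations near the boundary. Our last step uses the same principle for a discontinuous functional and a general edge, and it inverts the noise through a Volterra equation as in~\cite{vanes1998}. Identifying an unknown noise through an auxiliary variable is also an established idea~\cite{hu2008,gassiat2022}. To our knowledge, the nearly parametric estimate of the noise in Theorem~\ref{thm:noise} and the minimax rates above are new. Our lower bound uses priors with matching moments~\cite{lepski1999} and the method of two fuzzy hypotheses~\cite{tsybakov2009}.

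\noindent{\bf Notation.} $\one\{\cdot\}$ is the indicator function and $\|x\|$ is the maximum norm of $x\in\RR^d$. We write $A\lesssim A'$ for $A\le CA'$, and $A\asymp A'$ if also $A'\lesssim A$. Constants $c,C>0$, including those in $O(\cdot)$, may depend on the fixed parameters of the model and of the estimator, but not on $n$ or on the data distribution. All statements are for $n$ larger than such a constant. We set $D=d/\beta$.

\section{Problem setting}

\subsection{FPR, FNR, and BER}
The feature $\xs$ has support $\Xc\subset[0,1]^d$ and the class is $\cs\in\{0,1\}$. The soft label is $\ys=\eta(\xs)$, where $\eta(x)=p_{\cs|\xs}(1|x)$, and the Bayes classifier outputs $\one\{\ys\ge\half\}$. Let
\[
F_\gamma=\EE\big[(1-2\ys)^\gamma\,\one\{\ys<\half\}\big],\qquad \gamma\in\{0,1\}.
\]
With $p_\cs(0)=\EE[1-\ys]$, the FPR and the BER are\footnote{We do not need the assumption $p_\cs(0)=\Pr(\ys<1/2)$ made in~\cite{jeong2024}.}
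\begin{equation}\label{eq:targets}
\rho_{\rm FP}=1-\frac{F_0+F_1}{2p_\cs(0)},\qquad \rho_{\rm BE}=p_\cs(0)-F_1 .
\end{equation}
The FNR equals $(F_0-F_1)/(2p_\cs(1))$, and all our statements and proofs for the FPR apply to it as well.

\subsection{Soft labels}
Fix $\beta\in(0,1]$, $\alpha\in[1,D)$ and $B\ge2$, and let $\Ic=[\half-\frac1B,\half+\frac1B]$.

\begin{definition}\label{def:soft}
The soft labels are \emph{regular} if:
\begin{enumerate}
\item $|\eta(x)-\eta(x')|\le B\|x-x'\|^\beta$ for $x,x'\in\Xc$;
\item $\Pr(\|\xs-x\|\le h)\ge h^d/B$ for $x\in\Xc$ and $0<h\le1$;
\item $\Pr(|\ys-\half|\le u)\le Bu^\alpha$ for $u>0$;
\item $\Pr(\ys\in J)\ge|J|^\alpha/B$ for every interval $J\subset\Ic$.
\end{enumerate}
\end{definition}
Conditions 1) and 2) are versions of those used in the NW analysis of~\cite{jeong2024}. Conditions 3) and 4) form a two-sided margin condition. They hold with $\alpha=1$ when $\ys$ has a density bounded above and below near $1/2$. The four conditions force $\alpha\le D$, so the restriction $\alpha<D$ omits only a boundary case. Condition 4) bounds $p_\cs(0)$ and $p_\cs(1)$ away from zero.

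\subsection{Noisy labels}
We observe a dataset $\Dc$ of $n$ independent copies of $(\xs,\yt)$. As in~\cite{jeong2024}, $\xs\to\ys\to\yt$ is a Markov chain, $\EE[\yt|\ys]=\ys$, and $|\yt|\le B$. Fix $a\in[1,\bar a]$ and an integer $\nu\ge1$.

\begin{definition}\label{def:noise}
The noise has an \emph{edge of order $a$} if the following holds for $y\in\Ic$. Given $\ys=y$, we have $\yt>T(y)$ almost surely, and $\yt-T(y)$ has the density
\[
u^{a-1}g(y,u)\qquad\text{on } 0<u\le1/B .
\]
The functions $T$ and $g$ and their derivatives up to order $\nu$ are bounded by $B$, and $T'\ge1/B$, $g\ge1/B$.
\end{definition}

Let $\Pc$ be the class of all distributions with these properties. Our estimator uses $\alpha,\beta,d,B,\bar a$, but not $a$, $T$ or $g$.

\begin{remark}
Uniform noise and truncated Gaussian noise have $a=1$, triangular noise has $a=2$, and centered Beta noise has any order. Their widths and shapes may change smoothly with $y$. Away from the edge, and for $y\notin\Ic$, the noise is only required to be bounded and centered. The edge must move with $y$, so binary labels are not covered.
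\end{remark}

It is convenient to index a soft label $y\in\Ic$ by its edge $t=T(y)$. Let $m=T^{-1}$, $t_*=T(\half)$ and $c_j(t)=\Gamma(a+j)\,\partial_u^jg(m(t),0)/j!$. For $k<\nu$, the density of $\yt-t$ given $\ys=m(t)$ is then
\begin{equation}\label{eq:taylor}
\sum_{j=0}^{k}c_j(t)\frac{u^{a+j-1}}{\Gamma(a+j)}+O(u^{a+k}),\qquad 0<u\le1/B .
\end{equation}

We split $\Dc$ into four parts $\Dc_1,\dots,\Dc_4$ of size $n'=\lfloor n/4\rfloor$ and use two denoisers. Tile $\RR^d$ with cubes of side $h$, and collect the labels in $\Dc_i$ whose features lie in the cube of $x$ or in a cube touching it. We write $\mn_h(x;\Dc_i)$ for their minimum. For $h=n^{-1/(2\beta+d)}$, we write $\nw(x;\Dc_i)$ for their average, which is an NW estimator with a box kernel. Both are $0$ if there is no such label. If any later step is undefined, the final estimates are set to $0$.

\section{Noise estimate: Unknown edge}

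The Bayes decision changes at the edge position $t_*$, so we must locate $t_*$ to within $\delta_n$. The features only let us form groups of samples whose soft labels agree to within $\eps_n\gg\delta_n$. In such a group, the spread of the soft labels is confounded with the noise.

The Laplace transform separates the two. Given $t$, the mean of $\lambda^a\e^{-\lambda(\yt-s)}$ is approximately
\[
\e^{\lambda(s-t)}\sum\nolimits_{j\ge0}c_j(t)\lambda^{-j}
\]
for large $\lambda$. Positive powers of $\lambda$ appear only if $t\ne s$. We combine several groups with signed weights that cancel these powers. The combination then behaves like a group in which every sample has its edge exactly at $s$.

Fix a large integer $K$ and put
\[
r=n^{-\frac1{2K}},\quad \ell=\sqrt r,\quad \lambda_l=2^l/\ell,\quad
\zeta=n^{-\frac12+\frac{\alpha+\bar a}{2K}} .
\]

\begin{definition}\label{def:cal}
The noise estimator has four steps.
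\begin{enumerate}
\item For $0\le i\le K$, bin $i$ consists of the samples in $\Dc_2$ with $|\nw(\xs;\Dc_1)-\half-ir|\le r^2$, and $\langle\cdot\rangle_i$ is the average over this bin. Let $\tilde t$ be the smallest label in bin $0$, let $\Sc=[\tilde t-r,\tilde t+r]$, and put $E_{i,l}(s)=\langle\e^{-\lambda_l(\yt-s)}\rangle_i$.
\item Write $\Pi(z)=\prod_{p=-2K}^{2K}(z-2^p)=\sum_{l=0}^{4K+1}\pi_lz^l$. Let $\hat a$ be a zero of
\[
\Xi(a')=\sum\nolimits_l\pi_l2^{la'}E_{0,l}(\tilde t)
\]
within distance $1/2$ of $\log_2(E_{0,0}(\tilde t)/E_{0,1}(\tilde t))$.
\item For $s\in\Sc$, define $H_{p,i}(s)$ by the linear equations
\begin{equation}\label{eq:H}
\sum_{p=-2K}^{2K}H_{p,i}(s)\lambda_l^{-p}=\lambda_l^{\hat a}E_{i,l}(s),\quad 0\le l\le4K,
\end{equation}
and the weights $\omega_0(s),\dots,\omega_K(s)$ by
\begin{equation}\label{eq:weights}
\sum_i\omega_i=1,\quad \sum_i\omega_iH_{-k,i}=0\quad(1\le k\le K).
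\end{equation}
\item Let $\hat m$ and $\hat c_j$, $0\le j\le K$, be best uniform approximations on $\Sc$ to $\sum_i\omega_i\langle\yt\rangle_i$ and $\sum_i\omega_iH_{j,i}$, among polynomials in $s-\tilde t$ of degree at most $K$ with coefficients in $[-B',B']$. Here $B'=B'(B,\bar a,K)$ bounds the Taylor coefficients of $m,c_0,\dots,c_K$ up to order $K$. Let $\hat t\in\Sc$ solve $\hat m(\hat t)=\half$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:noise}
There is $K_0=K_0(\alpha,\bar a,D)$ such that, for $K\ge K_0$ and $\nu\ge3K+1$, the following hold for every distribution in $\Pc$ with probability at least $1-C/n$:
\begin{enumerate}
\item {\rm(Localization):} $\sup_{\Xc}|\nw(\cdot;\Dc_1)-\eta|\le r^2/2$ and $|\tilde t-t_*|\lesssim r^2$;
\item {\rm(Order):} $|\hat a-a|\lesssim\zeta/\ln n$;
\item {\rm(Shape):} on $\Sc$, we have $|\hat m-m|\lesssim\zeta$ and $|\hat c_j-c_j|\lesssim\ell^{-j}\zeta$ for $0\le j\le K$;
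\item {\rm(Threshold):} $|\hat t-t_*|\lesssim\zeta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf_noise}.
\end{proof}

The exponent of $\zeta$ tends to $-1/2$ as $K$ grows, whatever the values of $d$ and $\beta$.

\section{FPR estimate: Noisy labels}

We now denoise the samples that are far from the decision boundary and deconvolve the others. Deconvolution has a large variance, but the features confine it to a small part of the dataset.

For a function $\psi$ that vanishes to the right of some point, let $I^0\psi=\psi$ and
\[
I^\mu\psi(t)=\frac1{\Gamma(\mu)}\int_0^\infty u^{\mu-1}\psi(t+u)\,\dd u,\qquad\mu>0 .
\]
Then $I^\mu I^{\mu'}=I^{\mu+\mu'}$ and $I^1(-\psi')=\psi$. Fix a smooth $\Theta:\RR\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Since $\hat c_0$ has bounded coefficients, there is a constant $u_0>0$ such that $\hat c_0\ge1/(4B)$ on $[\hat t-2u_0,\hat t+2u_0]$ on the event of Theorem~\ref{thm:noise}.

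\begin{definition}\label{def:kernel}
For $\gamma\in\{0,1\}$ and $0<b\le u_0$, let $\psi$ be the solution on $[\hat t-2u_0,\infty)$ of
\begin{equation}\label{eq:volterra}
\sum_{j=0}^K\hat c_j(t)I^j\psi(t)=w(t):=(1-2\hat m(t))^\gamma\,\Theta\Big(\frac{t-\hat t}{b}\Big)
\end{equation}
that vanishes for $t\ge\hat t+b$. With $\chi(t)=1-\Theta(3+2(t-\hat t)/u_0)$ and $A=\lceil\bar a\rceil+1$, the deconvolution kernel is
\[
\varphi_{\gamma,b}=(-1)^AI^{A-\hat a}\big[(\chi\psi)^{(A)}\big].
\]
\end{definition}
Equation~\eqref{eq:volterra} is a linear differential equation for $I^K\psi$ with zero data at $\hat t+b$. Hence $\psi$ exists, is unique, and is smooth.

\begin{definition}\label{def:est}
Let $\hat\eps,\hat\delta$ be given by~\eqref{eq:rates} with $\hat a$ in place of $a$, and let $L=(\ln n)^{3/2}$. If $\hat a\ge2$, put $V(x)=\nw(x;\Dc_3)-\half$. If $\hat a<2$, put $h=\hat\eps^{1/\beta}$ and
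\[
V(x)=\begin{cases}
\mn_h(x;\Dc_3)-\hat t,&|\nw(x;\Dc_1)-\half|\le\frac1{2B},\\
\nw(x;\Dc_1)-\half,&\text{otherwise.}
\end{cases}
\]
Let $k(x)=1+\lfloor|V(x)|/\hat\eps\rfloor$ and $b_k=\hat\delta\e^{\sqrt k}$, and define the score
\[
S_\gamma=\begin{cases}
(1-2\yt)^\gamma\,\one\{V(\xs)<0\},&k(\xs)>L,\\
\varphi_{\gamma,b_{k(\xs)}}(\yt),&k(\xs)\le L .
\end{cases}
\]
The estimators $\Psi_{\rm FP}(\Dc)$ and $\Psi_{\rm BE}(\Dc)$ are obtained from~\eqref{eq:targets} by replacing $F_\gamma$ and $p_\cs(0)$ with the averages of $S_\gamma$ and $1-\yt$ over $\Dc_4$, and clipping the results to $[0,1]$.
\end{definition}

The bandwidth $b_k$ grows with the estimated distance from the boundary. This choice avoids a logarithmic loss in the next theorem.

\begin{theorem}\label{thm:upper}
Let $a<D+2-\alpha$, which holds in particular if $a\le2$. For $K\ge K_0$ and $\nu\ge3K+1$,
\begin{align*}
\sup_{\Pc}\EE|\Psi_{\rm FP}(\Dc)-\rho_{\rm FP}|&\lesssim\delta_n^{\alpha}+n^{-1/2},\\
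\sup_{\Pc}\EE|\Psi_{\rm BE}(\Dc)-\rho_{\rm BE}|&\lesssim\delta_n^{\alpha+1}+n^{-1/2}.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:clt}
In Theorem~\ref{thm:upper}, suppose also that
\begin{equation}\label{eq:rootn}
a<\frac32+\frac{(\alpha+1)(\alpha+a-1)}{D+\min\{a,2\}},
\end{equation}
which is true in every dimension if $a\le3/2$. Let $\us=\yt$ if $\ys<\half$ and $\us=1-\yt$ otherwise. Then
$\sqrt{n'}\,(\Psi_{\rm BE}(\Dc)-\rho_{\rm BE})$ converges in distribution to $\Nc(0,{\rm Var}(\us))$.
\end{corollary}
\begin{proof}[Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:clt}]
See Section~\ref{sec:pf_upper}.
\end{proof}

The average of $\us$ is the noisy-label estimator of~\cite{ishida2023}, which has to be told the Bayes decision for every sample. Corollary~\ref{cor:clt} obtains its limit law on $\Dc_4$ without that information.

\section{FPR estimate: Fundamental limits}

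Let $\Rc_0=\inf_\Psi\sup_\Pc\EE|\Psi(\Dc)-\rho_{\rm FP}|$, where the infimum is over all estimators, and let $\Rc_1$ be the same quantity for $\rho_{\rm BE}$. In this section, $B$ exceeds a constant that depends on $a,\alpha,\beta,d,\nu$.

\begin{theorem}\label{thm:lower}
Let $a<D+2-\alpha$ and $\gamma\in\{0,1\}$. If $a\ne2$, then
\[
\Rc_\gamma\gtrsim\delta_n^{\alpha+\gamma}+n^{-1/2}.
\]
If $a=2$, this holds with $\delta_n/\ln n$ in place of $\delta_n$. The bounds remain true when $\yt=\ys+\zs$, where $\zs$ is independent of $\xs$ and has the known law~\eqref{eq:noise}.
\end{theorem}

Thus Theorem~\ref{thm:upper} is optimal, and the worst-case rate would not improve if the noise law were revealed. The next theorem covers the remaining orders $a$. It implies that no method can improve on the NW exponent for all bounded zero-mean noises.

\begin{theorem}\label{thm:flat}
Let $a\ge D+2-\alpha$, so that $\eps_n=n^{-\beta/(2\beta+d)}$. For $\gamma\in\{0,1\}$ and every fixed $\tau>0$,
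\[
n^{-\tau}\eps_n^{\alpha+\gamma}+n^{-1/2}\lesssim\Rc_\gamma\lesssim\eps_n^{\alpha+\gamma}+n^{-1/2}.
\]
The upper bound is attained by NW denoising alone.
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:flat}]
See Section~\ref{sec:pf_lower}.
\end{proof}

Although the dimension has little effect on the exponents in Theorem~\ref{thm:upper}, the features cannot be discarded.

\begin{example}
Let $\xs$ be uniform and let $\eta$ be affine in the first coordinate. In one model, $\ys-\half$ is uniform on $[-\frac18,\frac18]$ and the independent additive noise is uniform on $[-\frac14,\frac14]$. In another, these two laws are exchanged. Both models have $a=\alpha=1$ and the same law of $\yt$. Yet $\rho_{\rm FP}=\rho_{\rm BE}$ equals $7/16$ in the first and $3/8$ in the second.
\end{example}

\begin{remark}
Our results concern rates. The constants, the sample size from which the bounds apply, and the smoothness $\nu$ required of the noise all grow with $d/\beta$. We have not determined the smallest admissible $\nu$.
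\end{remark}

\section{Proofs of Main Results}

Since $\alpha,a\ge1$ and $D>1$, we have $\eps_n\le n^{-1/(D+2)}$ and $\delta_n\ge n^{-(D+2)/(3D+3)}$, where $(D+2)/(3D+3)<1/2$. We can therefore choose $K_0(\alpha,\bar a,D)>D+2$ such that, for $K\ge K_0$,
\begin{equation}\label{eq:K}
\begin{gathered}
\zeta=o(\min\{\delta_n,n^{-1/4}\}),\qquad \zeta\eps_nL=o(n^{-1/2}),\\
n^{\bar a}(\eps_nL)^K\le\zeta,\qquad nr^{2\alpha+2\bar a}\ge\sqrt n .
\end{gathered}
\end{equation}
Also, $n^{-1/(D+2)}L=o(r^2)$ and $\zeta=o(r)$. We start with standard bounds for the denoisers.

\begin{lemma}\label{lem:pilot}
Let $x\in\Xc$ and $u\ge0$.
\begin{enumerate}
\item $\Pr(|\nw(x;\Dc_i)-\eta(x)|>un^{-1/(D+2)})\le C\e^{-cu}$.
\item If $a\le2$, $h^\beta\asymp\eps_n$ and $|\eta(x)-\half|\le\frac3{4B}$, then\\ $\Pr(|\mn_h(x;\Dc_i)-T(\eta(x))|>u\eps_n)\le C\e^{-cu}$.
\end{enumerate}
The suprema over these $x$ satisfy the same bounds with $Cn$ in place of $C$.
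\end{lemma}
\begin{proof}
Both errors are at most $2B$, so we may assume $1\le u\lesssim h^{-\beta}$. The soft labels of the samples used differ from $\eta(x)$ by $O(h^\beta)$.

In 1), $h^\beta=n^{-1/(D+2)}$. By the Chernoff bound, at least $cnh^d=ch^{-2\beta}$ labels are averaged, except with probability $\exp(-ch^{-2\beta})$. Hoeffding's inequality then bounds the probability in question by $C\e^{-cu^2}$.

In 2), every label used exceeds $T(\eta(x))-C\eps_n$. Each sample is used and has a label below $T(\eta(x))+(C+u)\eps_n$ with probability at least $ch^d(u\eps_n)^a\asymp u^a/n$. So no sample does this with probability at most $\e^{-cu^a}$.

Finally, the denoisers are constant on each of $O(n)$ cubes, on which $\eta$ varies by $O(h^\beta)$. A union bound gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{sec:pf_noise}
Each event that we discard below has probability $O(1/n)$.

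1) {\em (Localization).} The first bound follows from Lemma~\ref{lem:pilot}. Consequently, bin $i$ contains every sample of $\Dc_2$ with $|\ys-\half-ir|\le r^2/2$. By Definition~\ref{def:soft} and the Chernoff bound, it has at least $cnr^{2\alpha}$ members. Its members have edges $\ts=T(\ys)$ with
\begin{equation}\label{eq:bins}
\ts=t_*+T'(\half)\,ir+O(r^2).
\end{equation}
From now on we condition on $\Dc_1$ and on the features in $\Dc_2$. The labels in $\Dc_2$ are then independent. Each label in bin $0$ exceeds its edge, and does so by less than $r^2$ with probability at least $cr^{2a}$. By~\eqref{eq:K}, $|\tilde t-t_*|\lesssim r^2$. In particular, $|s-\ts|\lesssim r$ for all $s\in\Sc$ and all samples in the bins.

2) {\em (Order).} Let $\lambda=\lambda_l$ with $l\le4K+1$, so that $\lambda\asymp1/\ell$. We integrate~\eqref{eq:taylor} against $\lambda^a\e^{-\lambda u}$. The range $u>1/B$ contributes an exponentially small amount, so
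\[
\lambda^a\EE[\e^{-\lambda(\yt-t)}\,|\,\ts=t]=\sum_{j=0}^{2K}c_j(t)\lambda^{-j}+O(\ell^{2K+1}).
\]
Since $\lambda|s-t|\lesssim\ell$, the Taylor polynomial of $\e^{\lambda(s-t)}$ of degree $2K$ also has error $O(\ell^{2K+1})$. In the product of the two expansions, the coefficient of $\lambda^{-p}$ is
\[
G_p(s,t)=\sum_{\substack{0\le j,k\le2K\\ j-k=p}}c_j(t)\frac{(s-t)^k}{k!}.
\]
In the bins, the variables $\e^{-\lambda(\yt-t_*)}$ are bounded. By Hoeffding's inequality, their bin averages are within $O(r^{-\alpha}\sqrt{\ln n/n})$ of their means. Multiply by $\lambda^a\e^{\lambda(s-t_*)}\lesssim r^{-a/2}$, and note that $\ell^{2K}=n^{-1/2}$. We obtain, for all $s\in\Sc$ simultaneously,
\begin{equation}\label{eq:laurent}
\lambda_l^aE_{i,l}(s)=\sum_{p=-2K}^{2K}\langle G_p(s,\ts)\rangle_i\lambda_l^{-p}+O\Big(\frac{\zeta}{\ln n}\Big).
\end{equation}
Similarly, $\EE[\yt|\ys]=\ys=m(\ts)$ gives
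\begin{equation}\label{eq:mean}
\langle\yt\rangle_i=\langle m(\ts)\rangle_i+O(\zeta).
\end{equation}

The term of index $p$ in~\eqref{eq:laurent} is $O(\ell^{|p|})$, so $\lambda_l^aE_{i,l}(s)=c_0(t_*)+o(1)$. Hence $\log_2(E_{0,0}(\tilde t)/E_{0,1}(\tilde t))=a+o(1)$. Moreover,
\[
\ell^{-a}\,\Xi(a+v)=c_0(t_*)\Pi(2^v)+o(1)
\]
uniformly for $|v|\le3/4$, and likewise for the derivative in $v$. On this interval, the only zero of $\Pi(2^v)$ is the simple zero $v=0$. Thus $\hat a$ exists and $\hat a=a+o(1)$. Since $\Pi(2^{-p})=0$ for $|p|\le2K$, \eqref{eq:laurent} gives $\ell^{-a}\Xi(a)=O(\zeta/\ln n)$. The mean value theorem now yields $|\hat a-a|\lesssim\zeta/\ln n$.

3) {\em (Shape).} We have $\lambda_l^{\hat a-a}=1+O(\zeta)$. In the unknowns $\ell^pH_{p,i}$, the system~\eqref{eq:H} has the fixed invertible Vandermonde matrix $(2^{-lp})$. Comparing it with~\eqref{eq:laurent} gives
\begin{equation}\label{eq:HG}
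H_{p,i}(s)=\langle G_p(s,\ts)\rangle_i+O(\ell^{-p}\zeta).
\end{equation}
For $1\le k\le K$,
\begin{equation}\label{eq:zero}
G_{-k}(s,t)=c_0(s)\frac{(s-t)^k}{k!}+O(|s-t|^{k+1}).
\end{equation}
By~\eqref{eq:bins}, \eqref{eq:HG} and~\eqref{eq:zero},
\[
\frac{k!\,H_{-k,i}(s)}{c_0(s)r^k}=\Big(\frac{s-t_*}{r}-T'(\half)\,i\Big)^k+O(r+\ell^{-K}\zeta).
\]
The error is $o(1)$ because $\ell^{-K}=n^{1/4}$. After rescaling its rows, the matrix of~\eqref{eq:weights} is thus an $o(1)$ perturbation of a Vandermonde matrix whose nodes are bounded and $1/B$ apart. So the weights exist and are bounded, uniformly in $s\in\Sc$.

Let $f$ be any function with $K+1$ bounded derivatives on $T(\Ic)$. The functions $G_p(s,\cdot)$ are of this kind because $\nu\ge3K+1$. By~\eqref{eq:zero}, we can match the derivatives of $f$ at $s$ one order at a time. This gives bounded numbers $f_1,\dots,f_K$ with
\[
f(t)=f(s)+\sum_{k=1}^Kf_kG_{-k}(s,t)+O(|s-t|^{K+1}).
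\]
By~\eqref{eq:weights} and~\eqref{eq:HG}, $\sum_i\omega_i\langle G_{-k}(s,\ts)\rangle_i=O(\zeta)$. As $r^{K+1}\le\zeta$, we arrive at the reproducing property
\begin{equation}\label{eq:reproduce}
\sum\nolimits_i\omega_i(s)\langle f(\ts)\rangle_i=f(s)+O(\zeta).
\end{equation}
Apply it to $f=m$ and to $f=G_j(s,\cdot)$, for which $f(s)=c_j(s)$. With~\eqref{eq:mean} and~\eqref{eq:HG}, we get on $\Sc$
\[
\sum_i\omega_i\langle\yt\rangle_i=m+O(\zeta),\quad
\sum_i\omega_iH_{j,i}=c_j+O(\ell^{-j}\zeta).
\]
The Taylor polynomials of $m$ and $c_j$ at $\tilde t$ are admissible in step 4) of Definition~\ref{def:cal}, and their errors on $\Sc$ are $O(r^{K+1})$. The triangle inequality gives the bounds for $\hat m$ and $\hat c_j$.

4) {\em (Threshold).} We have $m'\ge1/B$, $|\tilde t-t_*|=o(r)$ and $\zeta=o(r)$. So $\hat m-\half$ changes sign on $\Sc$, and $\hat t$ exists. Then $|m(\hat t)-m(t_*)|\lesssim\zeta$, which gives $|\hat t-t_*|\lesssim\zeta$. \qed

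\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:clt}}\label{sec:pf_upper}
Write $\eps=\eps_n$ and $\delta=\delta_n$. The assumption on $a$ means that $n\eps^{\alpha+a}$ is a positive power of $n$. Since
\begin{equation}\label{eq:ratio}
n\eps^{\alpha+a}(\delta/\eps)^{2\alpha+2a-1}=1,
\end{equation}
we have $\delta/\eps\le n^{-c}$. The estimates lie in $[0,1]$, so events of probability $O(1/n)$ can be ignored. We fix $\Dc_1,\Dc_2$ in the event of Theorem~\ref{thm:noise}. Then $\hat\eps/\eps\to1$ and $\hat\delta/\delta\to1$. As $\e^{\sqrt L}=n^{o(1)}$, we have $\delta\le b_k\le\eps$ for $1\le k\le L$.

\begin{lemma}\label{lem:kernel}
Let $\delta\le b\le\eps$ and $\Delta=|y-\half|\lesssim\eps L$. Then $\varphi=\varphi_{\gamma,b}$ satisfies
\begin{align}
&\big|\EE[\varphi(\yt)|\ys=y]-(1-2y)^\gamma\one\{y<\half\}\big|\nonumber\\
&\hspace{9em}\lesssim\zeta+b^\gamma\one\{\Delta\le2Bb\},\label{eq:kbias}\\
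&\EE[\varphi(\yt)^2|\ys=y]\lesssim(\Delta+\eps)^{a-1}(b^{2\gamma+1-2a}+\ln n).\label{eq:kvar}
\end{align}
\end{lemma}
\begin{proof}
We work on $[\hat t-2u_0,\hat t+b]$. Because $1-2\hat m(\hat t)=0$, the derivative $w^{(k)}$ is $O(b^{\gamma-k})$ within distance $b$ of $\hat t$. It is $O(1)$ elsewhere. Rewrite~\eqref{eq:volterra} as
\[
\psi=\Big(w-\sum\nolimits_{j\ge1}\hat c_jI^j\psi\Big)\Big/\hat c_0 .
\]
Gronwall's inequality gives $|\psi|\lesssim1$. The $k$th derivative of the right side involves derivatives of $\psi$ only up to order $k-1$. So $\|\psi'\|_\infty\lesssim1/b$ and, by induction, $\|\psi^{(k)}\|_1\lesssim1+b^{\gamma+1-k}$. Taking $k=0$, $\gamma+1$ and $\gamma+1+A$, we bound the Fourier transform of $\chi\psi$ at frequency $v$ by
\[
C\min\{1,\ |v|^{-\gamma-1},\ |v|^{-\gamma-1}(b|v|)^{-A}\}.
\]
The kernel $\varphi$ is the Liouville fractional derivative of order $\hat a$ of the smooth, compactly supported function $\chi\psi$. This operation multiplies the modulus of the Fourier transform by $|v|^{\hat a}$~\cite[Sec.~7]{samko1993}. We use Plancherel's identity, split the integral at $|v|=1/b$, and note that $b^{-|\hat a-a|}\lesssim1$:
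\begin{align}
\|\varphi\|_2^2&\lesssim1+\int_1^{1/b}v^{2a-2\gamma-2}\,\dd v+b^{2\gamma+1-2a}\nonumber\\
&\lesssim b^{2\gamma+1-2a}+\ln n .\label{eq:L2}
\end{align}
Let $t=T(y)$. Then $t\in\Sc$, because $\eps L=o(r)$. The function $\varphi(t+u)$ vanishes for $u>\hat t+b-t$, and $\hat t+b-t\le C(\Delta+\eps)$. For smaller $u$, the density of $\yt-t$ is $O((\Delta+\eps)^{a-1})$. This proves~\eqref{eq:kvar}.

Next we integrate~\eqref{eq:taylor}, with $k=K$, against $\varphi(t+u)$. By Cauchy--Schwarz, \eqref{eq:L2} and~\eqref{eq:K}, the remainder is $O(\|\varphi\|_2(\eps L)^K)=O(\zeta)$. Hence
\[
\EE[\varphi(\yt)|\ys=y]=\sum_{j=0}^Kc_j(t)I^{a+j}\varphi(t)+O(\zeta).
\]
Put $\sigma=a-\hat a$ and $\psi_j=I^j\psi$. Since $\chi=1$ on $[t,\infty)$, we have $I^{a+j}\varphi(t)=I^{1+\sigma}(-\psi_j')(t)$. Therefore
\[
I^{a+j}\varphi(t)-\psi_j(t)=\int_0^1\Big(1-\frac{u^\sigma}{\Gamma(1+\sigma)}\Big)\psi_j'(t+u)\,\dd u .
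\]
The bracket is $O(|\sigma|\ln n)$ for $u\ge n^{-2}$, and it is $O(|\sigma|u^{-1/2})$ for all $u\le1$. We use $\|\psi_j'\|_1\lesssim1$ for $u\ge n^{-2}$ and $\|\psi_j'\|_\infty\lesssim n$ for smaller $u$. The integral is then $O(|\sigma|\ln n)=O(\zeta)$.

Also $|\psi_j(t)|\lesssim(\eps L)^j\le\ell^j$, so replacing $c_j$ with $\hat c_j$ costs $O(\zeta)$ by Theorem~\ref{thm:noise}. Equation~\eqref{eq:volterra} now gives
\[
\EE[\varphi(\yt)|\ys=y]=(1-2y)^\gamma\,\Theta\big((t-\hat t)/b\big)+O(\zeta).
\]
Since $|\hat t-t_*|\le b$, the factor $\Theta$ equals $\one\{y<\half\}$ unless $|t-t_*|\le2b$. In that case $\Delta\le2Bb$. This proves~\eqref{eq:kbias}.
\end{proof}

1) {\em (Screening).} Let $\Delta(x)=|\eta(x)-\half|$. If $\hat a\ge2$, put $\xi(x)=|\nw(x;\Dc_3)-\eta(x)|/\eps$. If $\hat a<2$, put $\xi(x)=|\mn_h(x;\Dc_3)-T(\eta(x))|/\eps$ when $\Delta(x)\le\frac3{4B}$, and $\xi(x)=0$ otherwise. For large $n$, we have $a\ge2$ in the first case and $a\le2$ in the second. By Lemma~\ref{lem:pilot}, $\Pr(\xi(x)\ge u)\le C\e^{-cu}$ for each $x$, and the event $\mathcal G=\{\sup_\Xc\xi\le L/2\}$ has probability $1-O(1/n)$. On $\mathcal G$, for all $x\in\Xc$:
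\begin{enumerate}
\item[(a)] $\Delta(x)\le C\eps(k(x)+\xi(x))$;
\item[(b)] if $\Delta(x)\le2B\eps$, then $k(x)\le C(1+\xi(x))$;
\item[(c)] if $k(x)>L$, then $V(x)(\eta(x)-\half)>0$.
\end{enumerate}
Indeed, if $\hat a<2$ and $|\nw(x;\Dc_1)-\half|>\frac1{2B}$, these follow from part 1) of Theorem~\ref{thm:noise}. In all other cases, $V(x)$ is within $\eps(1+\xi(x))$ of $\eta(x)-\half$ or of $T(\eta(x))-t_*$. The latter has the sign of $\eta(x)-\half$ and, up to a factor $B$, its size.

By (a), $k(x)\le L$ implies $\Delta(x)\lesssim\eps L$, so Lemma~\ref{lem:kernel} applies to such $x$. By (c), $S_\gamma$ agrees with
\[
S^*_\gamma=(1-2\yt)^\gamma\one\{\ys<\half\}
\]
whenever $k(\xs)>L$. The variable $S^*_\gamma$ is bounded and has mean $F_\gamma$. Let $\mathsf b$ and $\mathsf v$ be the mean and the second moment of $S_\gamma-S^*_\gamma$ given $\Dc_3$.

2) {\em (Bias).} By~\eqref{eq:kbias}, (b), the tail bound on $\xi$, and condition 3) of Definition~\ref{def:soft},
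\begin{align}
\EE[|\mathsf b|\one\{\mathcal G\}]&\lesssim\zeta(\eps L)^\alpha+\sum_{k\ge1}\e^{-ck}b_k^{\alpha+\gamma}\nonumber\\
&\lesssim o(n^{-1/2})+\delta^{\alpha+\gamma}.\label{eq:bias}
\end{align}

3) {\em (Variance).} Splitting according to $i=\lfloor\xi(\xs)\rfloor$ and using (a), we get
\begin{align*}
&\EE[(\Delta(\xs)+\eps)^{a-1}\one\{k(\xs)=k\}\one\{\mathcal G\}]\\
&\quad\lesssim\sum_{i\ge0}\e^{-ci}\big(\eps(k+i+1)\big)^{\alpha+a-1}\lesssim(k\eps)^{\alpha+a-1}.
\end{align*}
By~\eqref{eq:kvar}, $\EE[\mathsf v\one\{\mathcal G\}]$ is therefore at most a constant times
\[
(\eps L)^\alpha+\sum_{k\le L}(k\eps)^{\alpha+a-1}\big(b_k^{2\gamma+1-2a}+\ln n\big).
\]
If $2a\le2\gamma+1$, this is $o(1)$. Otherwise, the series $\sum_kk^{\alpha+a-1}\e^{-(2a-2\gamma-1)\sqrt k}$ converges, and $\eps^{\alpha+a-1}\delta^{2\gamma+1-2a}=n\delta^{2\alpha+2\gamma}$ by~\eqref{eq:rates}. In both cases,
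\begin{equation}\label{eq:var}
\EE[\mathsf v\one\{\mathcal G\}]\lesssim n\delta^{2\alpha+2\gamma}+o(1).
\end{equation}

4) {\em (Conclusion).} By~\eqref{eq:bias} and~\eqref{eq:var},
\begin{equation}\label{eq:oracle}
\EE\Big[\Big|\frac1{n'}\sum_{\Dc_4}(S_\gamma-S_\gamma^*)\Big|\one\{\mathcal G\}\Big]\lesssim\delta^{\alpha+\gamma}+o(n^{-1/2}).
\end{equation}
The averages of $S^*_\gamma$ and $1-\yt$ estimate $F_\gamma$ and $p_\cs(0)$ with mean error $O(n^{-1/2})$. The second average exceeds $p_\cs(0)/2\ge c$ with probability $1-O(1/n)$. Theorem~\ref{thm:upper} follows from~\eqref{eq:targets}.

Condition~\eqref{eq:rootn} is equivalent to $\delta^{\alpha+1}=o(n^{-1/2})$. Under it, \eqref{eq:oracle} shows that $\Psi_{\rm BE}(\Dc)$, before clipping, differs from the average of $1-\yt-S_1^*=\us$ by $o(n^{-1/2})$ in probability. Since $\EE[\us]=\rho_{\rm BE}\in(0,1)$, clipping has no effect in the limit, and the central limit theorem gives Corollary~\ref{cor:clt}. \qed

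\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:flat}}\label{sec:pf_lower}
Let $\yt=\ys+\zs$, where $\zs$ is independent of $\xs$ and is obtained by centering the density proportional to
\begin{equation}\label{eq:noise}
u^{a-1}\exp\big(-1/(\tfrac14-u)\big),\qquad0<u<\tfrac14 .
\end{equation}
This noise satisfies Definition~\ref{def:noise} for large $B$. Put $\Omega(\eps)=\eps^2\int_\eps^1u^{a-3}\dd u$. Then $\Omega(\eps)\asymp\eps^{\min\{a,2\}}$ for $a\ne2$, and $\Omega(\eps)=\eps^2\ln(1/\eps)$ for $a=2$.

\begin{lemma}\label{lem:lower}
Fix $\tau,C_0>0$. There is $c_1>0$ such that $\Rc_\gamma\gtrsim(\eps\kappa)^{\alpha+\gamma}$, even with the noise~\eqref{eq:noise} known, for all positive sequences $\eps,\kappa\le n^{-\tau}$ that satisfy
\begin{gather}
1\le n\eps^D\le C_0/\Omega(\eps),\qquad n\eps^{\alpha+a}\kappa^{2\alpha+2a-1}\le c_1,\label{eq:l1}\\
\eps^{\alpha-D}\kappa^{\alpha+2\gamma}\to\infty .\label{eq:l2}
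\end{gather}
\end{lemma}
\begin{proof}
Write $\delta=\eps\kappa$ and $h=\eps^{1/\beta}$.

1) {\em (Distributions).} Place three cubes of side $1/16$ and two points in $[0,1]^d$, at mutual distances at least $1/16$. Give each of these five pieces mass $1/5$, spread uniformly on the cubes. Set $\eta=1/4$ and $\eta=5/8$ at the two points. On a cube with center $x_0$, set
\[
\eta(x)=\half\pm\tfrac18(32\|x-x_0\|)^{d/\alpha},
\]
with the minus sign on the first cube only. This function is $\beta$-H\"older because $d/\alpha>\beta$. On each cube, $|\ys-\half|$ has distribution function $(8u)^\alpha$. The first two cubes thus ensure condition 4) of Definition~\ref{def:soft}.

Cut a concentric subcube of the third cube into $M=\lceil\eps^{(\alpha-D)/d}\rceil^d\asymp\eps^{\alpha-D}$ cells of side $h$. Move the mass $\mu\asymp\eps^D$ of each cell to its center. At the center of cell $j$, redefine $\eta=\half+\eps\theta_j$ with $|\theta_j|\le1$. This changes $\eta$ by $O(\eps)=O(h^\beta)$ at points that are at least $h/2$ away from the rest of the support. Conditions 1) and 2) of Definition~\ref{def:soft} therefore hold for large $B$. All labels lie in $[0,1]$.

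2) {\em (Priors).} Fix an integer $q\ge\max\{2,2/\tau\}$. Under each of two priors, the $\theta_j$ are independent. With probability $1-\kappa^\alpha$, we set $\theta_j=-1$. Otherwise we call the cell \emph{fine} and set $\theta_j=\kappa(i-\half)$, where $i\in\{0,\dots,q\}$ is drawn with weights $2^{1-q}\binom qi$. The first prior uses the even $i$ and the second the odd $i$.

By~\eqref{eq:l2}, there are at most $2M\kappa^\alpha$ fine cells with probability tending to one. They then have total mass $O(\delta^\alpha)$ and satisfy $|\eta-\half|\ge\delta/2$. The other cells have total mass $O(\eps^\alpha)$ and $|\eta-\half|=\eps$. So condition 3) holds too, and the distribution lies in $\Pc$.

3) {\em (Separation).} Let $N_+$ be the number of positive $\theta_j$. In probability, $N_+/(M\kappa^\alpha)$ tends to $1-2^{1-q}$ under the first prior and to $1$ under the second. Compared with the configuration $\theta_j\equiv-1$, $F_0$ decreases by $\mu N_+$, while $F_1$ and $p_\cs(0)$ change by $O(\eps\delta^\alpha)$. By~\eqref{eq:targets}, the values of $\rho_{\rm FP}$ concentrate, to within $o(\delta^\alpha)$, at two points whose distance is of order $\delta^\alpha$.

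The BER equals a constant minus $\mu\eps\sum_j|\theta_j|$. Since $\sum_i(-1)^i\binom qi|i-\half|=1$, its two prior means differ by $2^{1-q}\mu\eps M\kappa^{\alpha+1}\asymp\delta^{\alpha+1}$. Its standard deviation is $O(\mu\eps\sqrt{M\kappa^\alpha})$, which is of smaller order by~\eqref{eq:l2} with $\gamma=1$.

It remains to bound the total variation distance between the two mixture laws of $\Dc$ by $1/2$. Indeed, an estimator with worst-case mean error below a small multiple of the separation would give a test whose two error probabilities sum to less than $1/2$.

4) {\em (One label).} Let $f_\theta$ be the density of $\half+\eps\theta+\zs$. In the cells with $\theta_j=-1$, replace $f_{-1}$ with $\bar f=(1-n^{-2})f_{-1}+n^{-2}$ on $[0,1]$. This changes each mixture by at most $1/n$ in total variation. Let $U_i=f_{\kappa(i-1/2)}/\bar f-1$, a centered element of $L^2(\bar f)$, and let $\nabla$ be the forward difference in $i$. We claim that, in this space,
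\begin{equation}\label{eq:U}
\|U_i\|^2\lesssim\Omega(\eps),\quad
\|\nabla^jU_i\|^2\lesssim\Omega(\eps)\kappa^{j}+\eps^a\kappa^{2a-1}
\end{equation}
for $0\le i\le q$ and $1\le j\le q-i$.

The second norm is $\int(\nabla^jf)^2/\bar f$. Let $u$ be the label minus the left endpoint of $f_0$. For $u\le1/8$, on the support of $\nabla^jf$, we have $\bar f\gtrsim(\eps+|u|)^{a-1}$ and $|\nabla^jf|\lesssim\delta^j(\delta+|u|)^{a-1-j}$. The range $u\le\eps$ contributes at most a constant times
\[
\frac{\delta^{2j}}{\eps^{a-1}}\int_0^\eps(\delta+u)^{2a-2-2j}\dd u\lesssim\eps^a\Big(\kappa^{2a-1}+\kappa^{2j}\ln\frac1\kappa\Big).
\]
The range $\eps\le u\le1/8$ contributes at most $C\delta^{2j}\int_\eps^1u^{a-1-2j}\dd u\le C\kappa^{2j}\Omega(\eps)$.

For $u>1/8$, put $u'=\frac14-u$. If $u'\ge(\ln n)^{-2}$, shifts of size $O(\eps)$ change $\e^{-1/u'}$ by a bounded factor. The integrand is then $O(\delta^{2j}u'^{-4j}\e^{-1/u'})=O(\delta^{2j})$. If $u'<(\ln n)^{-2}$, then $|\nabla^jf|\lesssim\delta^j/n$ and $\bar f\ge n^{-2}$, which gives the same bound. As $\delta^{2j}\le\eps^2\kappa^{2j}$ and $\eps^a+\eps^2\lesssim\Omega(\eps)$, the second claim follows.

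For the first claim, let $f=f_{\kappa(i-1/2)}$. We have $f\lesssim f_{-1}$ on $u\le\eps$, so this range contributes $O(\eps^a)$ to $\int(f-f_{-1})^2/\bar f$. The other ranges are treated as above, with $j=1$ and $\eps$ in place of $\delta$. Finally, $\int(\bar f-f_{-1})^2/\bar f=O(n^{-2})$. This proves~\eqref{eq:U}.

5) {\em (All labels).} The features have the same law under both mixtures. Given the features, the cells are independent. Consider a cell with $N$ samples. Both mixture densities of its labels are at least $\half\bar f^{\otimes N}$, and their difference is $\pm2^{1-q}\kappa^\alpha\bar f^{\otimes N}\nabla^q[(1+U_i)^{\otimes N}]$ at $i=0$. We expand the product. Terms that involve different sets of samples are orthogonal, so the $\chi^2$ divergence of the cell is at most
\[
2\kappa^{2\alpha}\sum_{k\ge1}\binom Nk\big\|\nabla^q[U_i^{\otimes k}]\big\|^2 .
\]
The count $N$ is binomial with mean $\bar n=n\mu$, so $\EE\binom Nk\le\bar n^k/k!$. By~\eqref{eq:l1}, $\bar n\Omega(\eps)\lesssim1$. Put $\varsigma=\bar n\eps^a\kappa^{2a-1}\lesssim1$.

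By the product rule for differences, $\nabla^q[U_i^{\otimes k}]$ is a sum of $k^q$ tensor products of differences of $U$, whose orders add up to $q$. By~\eqref{eq:U}, $\bar n$ times the squared norm of a factor of order $j\ge0$ is at most $C(\kappa^j+\varsigma)$. Hence
\[
\bar n^k\big\|\nabla^q[U_i^{\otimes k}]\big\|^2\le k^{2q}C^k(\kappa^q+\varsigma).
\]
We divide by $k!$ and sum over $k$ and over the cells. The Kullback--Leibler divergence is additive and is bounded by the $\chi^2$ divergence. For the two modified mixtures it is therefore at most
\[
CM\kappa^{2\alpha}(\kappa^q+\varsigma)\lesssim n\kappa^q+n\eps^{\alpha+a}\kappa^{2\alpha+2a-1}\le\frac1n+c_1 .
\]
For small $c_1$, Pinsker's inequality gives the required bound on the total variation distance.
\end{proof}

\emph{The parametric term.} In the five-piece distribution of step 1), move a mass $cn^{-1/2}$ from the point with $\eta=1/4$ to the point with $\eta=5/8$. Both $\rho_{\rm FP}$ and $\rho_{\rm BE}$ increase by an amount of order $n^{-1/2}$, and the Kullback--Leibler divergence between the two laws of $\Dc$ is $O(c^2)$. Thus $\Rc_\gamma\gtrsim n^{-1/2}$.

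\emph{Theorem~\ref{thm:lower}.} Take $\eps=\eps_n$ if $a\ne2$, and $\eps=(n\ln n)^{-1/(D+2)}$ if $a=2$. Choose $\kappa$ so that the last inequality in~\eqref{eq:l1} is an equality. As in~\eqref{eq:ratio}, $\kappa\le n^{-\tau}$ for large $n$, with $\tau>0$ independent of $c_1$. We have $\eps\kappa\asymp\delta_n$ if $a\ne2$, and $\eps\kappa\gtrsim\delta_n/\ln n$ if $a=2$.

Since $n\eps^{D+a}\lesssim1$, we also have $\eps^{\alpha-D}\kappa^{2\alpha+2a-1}\gtrsim1$. So~\eqref{eq:l2} holds whenever $\alpha+2a-1>2\gamma$, and Lemma~\ref{lem:lower} applies. The only other case is $\alpha=a=\gamma=1$. There $\delta_n^2\le n^{-2/3}$, and the parametric term suffices.

\emph{Theorem~\ref{thm:flat}.} Now $a>2$ and $n\eps_n^{\alpha+a}\le1$. Lemma~\ref{lem:lower} applies with $\eps=\eps_n$ and $\kappa=n^{-\tau'}$ for every small $\tau'>0$, which gives the lower bound. For the upper bound, use the score $(1-2\yt)^\gamma\one\{\nw(\xs;\Dc_1)<\half\}$ in Definition~\ref{def:est}. This score is bounded. By Lemma~\ref{lem:pilot} and condition 3) of Definition~\ref{def:soft}, its bias given $\Dc_1$ has mean absolute value at most
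\[
C\,\EE\big[|\ys-\half|^\gamma\e^{-c|\ys-1/2|/\eps_n}\big]\lesssim\eps_n^{\alpha+\gamma}.
\]
The upper bound follows from~\eqref{eq:targets} as before. \qed

\end{document}
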